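# Searching Monge Arrays of Fixed Dimension Deterministically in $n\cdot\mathrm{poly}(\lg\lg n)$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A $d$-dimensional array is *monotone* if the position of the smallest entry in its $i$-th plane never decreases, in any coordinate, as $i$ grows. In 1988, Aggarwal and Park showed that all plane minima of an $n\times\cdots\times n$ totally monotone array can be found in $O(n\lg^{d-2}n)$ time, given constant-time access to the entries. For each fixed $d\ge3$, we give a deterministic algorithm that takes $O(n(\lg\lg n)^{2(d-2)})$ time in the worst case on every Monge array and, when $d=3$, on every totally monotone array. For arbitrary totally monotone arrays with $d\ge4$, we obtain $O(n\lg^{d-3}n\,(\lg\lg n)^2)$ time. As an application, a maximum perimeter triangle inscribed in a convex $n$-gon can be found deterministically in $O(n(\lg\lg n)^2)$ time on a real RAM with square roots.

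## 1 Introduction

### 1.1 Motivation

The *plane minima* problem asks, for each value of an array's first index, for the smallest entry having that first index. Entries are computed on demand, so an algorithm may inspect far fewer of them than the array contains. (Maxima are found by negating the array.)

For example, to choose three vertices of a convex $n$-gon that span the largest perimeter, we may search a three-dimensional array whose $(i,j,k)$-th entry is the negated perimeter of triangle $ijk$. The quadrangle inequality forces the best $j$ and $k$ to advance as $i$ advances. We can therefore solve the middle plane and let its minimum divide the other indices between the two halves. Each of the $\lg n$ levels of this recursion takes linear time. The same recursion applies in higher dimensions, at the cost of one more logarithmic factor per dimension. In this paper we ask whether a deterministic algorithm has to pay these factors.

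### 1.2 Previous Results

Aggarwal, Klawe, Moran, Shor, and Wilber [AKMSW87] found the row minima of a two-dimensional totally monotone array in linear time. Aggarwal and Park [AP88] introduced the multidimensional problem. Their Proposition 3 solves it for an $n_1\times\cdots\times n_d$ totally monotone array in $O((n_d+n_{d-1})\prod_{k=1}^{d-2}\lg n_k)$ time. Their Theorem 7 needs only the factor $\lg n_1$ for *cycle-decomposable* arrays, which are sums of two-dimensional Monge arrays linking cyclically consecutive indices. We know of no published improvement on either bound. See [BKR96] for a survey of Monge arrays.

Aggarwal and Park also asked whether the $O(n\lg n)$ bound of Boyce et al. [BDDG85] for the inscribed triangle can be improved. Jin [Ji17] still lists that bound as the best known. Recently, Chi and Lian [CL26] obtained $O(n\lg n)$ time for maximum perimeter $d$-gons, for every $d$.

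The work closest in technique to ours is Ding's deterministic parallel algorithm for two-dimensional arrays [Di26]. Ding pairs up columns and finds an approximate median of the rows at which the pairs change order, using a backtracking binary search in the manner of [FRPU94]. We use this idea in Subsection 3.1. Deciding many comparisons with one test at their median is Megiddo's technique [Me83], and making the test cheap before finishing with binary search follows Frederickson [Fr91]. The stack in Section 4 descends from that of [AKMSW87]. Its habit of backing up when an inconsistency appears is reminiscent of interactive coding [Sc96].

### 1.3 Main Results of this Paper

Table 1 summarizes our results. All of them are deterministic worst-case bounds, with constants that depend on $d$.

| *array* | *[AP88]* | *this paper* |
|---|---|---|
| totally monotone, $d=3$ | $O(n\lg n)$ | $O(n(\lg\lg n)^2)$ |
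| Monge | $O(n\lg^{d-2}n)$ | $O(n(\lg\lg n)^{2(d-2)})$ |
| cycle-decomposable | $O(n\lg n)$ | $O(n(\lg\lg n)^{2(d-2)})$ |
| totally monotone, $d\ge4$ | $O(n\lg^{d-2}n)$ | $O(n\lg^{d-3}n\,(\lg\lg n)^2)$ |

Table 1: Plane Minima Results for Sides of Length $n$ and Fixed $d\ge3$

Section 2 states the main theorem. It covers a class of *strongly monotone* arrays, which contains all Monge arrays and all three-dimensional totally monotone arrays. (Our definition of total monotonicity also constrains subarrays having sides of length one; see Subsection 2.1.)

Section 3 shows how to find the last plane whose minimum lies below a given point. This costs about as much as searching $O(\lg\lg n)$ planes, where binary search would search $\lg n$.

Section 4 uses this procedure to follow the path of minima with steps of varying length. Where the steps stay short, we obtain subproblems with far fewer planes. Where they cannot, the path either jumps or moves much faster in one coordinate than in another.

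Section 5 shows that each of these outcomes lowers a single potential, so that $O(\lg\lg n)$ such sweeps suffice. Section 6 applies the result to inscribed polygons.

We do not reach linear time. For totally monotone arrays that are not strongly monotone, we improve only one of the logarithmic factors.

## 2 Multidimensional Arrays

### 2.1 Basic Definitions

Let $A$ be an $n_1\times\cdots\times n_d$ array whose entries can be computed and compared in constant time. Of two equal entries, the one with the lexicographically earlier position counts as smaller, so every minimum is unique. Positions are compared coordinatewise. Logarithmic factors in time bounds are taken to be at least 1.

A *subarray* keeps a nonempty set of indices in each coordinate. A *slice* fixes one index, and a *plane* is a slice that fixes the first. A subarray is *monotone in coordinate $k$* if the position of the minimum of its slice $i_k=v$ is nondecreasing in $v$. It is *monotone* if this holds for $k=1$.

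The array $A$ is *totally monotone* if every subarray is monotone and, when $d\ge3$, every plane is totally monotone. Aggarwal and Park phrase the first condition for $2\times\cdots\times2$ subarrays. This is equivalent provided sides of length one are allowed. We allow them, as is needed for their remark that lower-dimensional subarrays inherit total monotonicity.

We call $A$ *strongly monotone* if

- **(S1)** every subarray is monotone, and
- **(S2)** every subarray lying within one plane is monotone in each of the coordinates $2,\dots,d-1$.

Finally, $A$ is *Monge* if $A[y\wedge y']+A[y\vee y']\le A[y]+A[y']$ for all positions $y,y'$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. Any sum of two-dimensional Monge arrays on pairs of indices is Monge. In particular, cycle-decomposable arrays are Monge.

**Observation 1** *(a) For $d\le3$, strong and total monotonicity coincide. (b) Strong monotonicity is inherited by subarrays and, for $d\ge3$, by the $(d-1)$-dimensional arrays obtained by fixing one of the first $d-1$ indices. (c) Every Monge array is strongly monotone.*

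**Proof** Parts (a) and (b) follow from the definitions. Part (c) is the standard argument of Topkis [To78]. In any subarray, let $y$ and $y'$ be the minima of the slices $i_k=v$ and $i_k=v'$, where $v<v'$. Since $A[y\vee y']\ge A[y']$, we have $A[y\wedge y']\le A[y]$. The tie rule then gives $y\wedge y'=y$. ■

**Theorem 2** *Fix $d\ge2$. Let $n=n_1+\cdots+n_d$, and let $\nu$ be the largest of $1,n_1,\dots,n_{d-2}$. The plane minima of an $n_1\times\cdots\times n_d$ strongly monotone array can be computed deterministically in $O(n(\lg\lg\nu)^{2(d-2)})$ time.*

**Corollary 3** *For fixed $d\ge3$ and $n=n_1+\cdots+n_d$, the plane minima of an $n_1\times\cdots\times n_d$ totally monotone array can be computed deterministically in $O(n(\lg\lg n_{d-2})^2\prod_{k=1}^{d-3}\lg n_k)$ time.*

### 2.2 Boxes and Subproblems

We prove Theorem 2 by induction on $d$; the case $d=2$ is [AKMSW87]. From now on, $A$ is strongly monotone, $d\ge3$, and
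$$D=d-1,\qquad L=\max\{2,\lceil\lg(n_1+1)\rceil\}.$$
One unit of *work* means $(\lg\lg\nu)^{2(d-3)}$ time. Our goal is to use $O(n\lg^2L)$ work.

A *point* is a position within a plane. We number its coordinates $1,\dots,D$, so (S2) applies to the coordinates $c<D$. For a product $X$ of index sets, $x(i,X)$ is the point of $X$ at which plane $i$ is smallest. We write $x(i)$ for the minimum of the whole plane. The *box* $B=[p,q]$ consists of the points between $p$ and $q$, and its *size* is $|B|=\sum_c(q_c-p_c)$.

The following facts come from (S1), the uniqueness of minima, and the induction hypothesis together with Observation 1(b). We use them throughout.

**Observation 4**

*(a) $x(i,X)$ is nondecreasing in $i$.*

*(b) If $x(i,X)\in X'\subseteq X$, then $x(i,X')=x(i,X)$.*

*(c) We can compute $x(i,X)$ with work linear in the sum of the side lengths of $X$.*

*(d) For $c<D$, we can compute the minima of $\mu$ planes within a slice $y_c=v$ of a box $B$ with $O(\mu+|B|)$ work.*

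A *subproblem* consists of an interval of planes and a box that contains their minima.

**Proposition 5 ([AP88])** *A subproblem with $m\ge1$ planes and a box of size $s$ can be solved with $O(s\lg(m+1)+m)$ work.*

**Proof** Solve the middle plane, and recur on the parts of the box below and above its minimum. At each level of the recursion, the box sizes sum to at most $s$. ■

The next lemma lets us check an old minimum after its box has grown, without searching the whole box again.

**Lemma 6** *If $a=x(i,[p,a])$ and $a=x(i,[a,q])$, then $a=x(i,[p,q])$.*

**Proof** Let $X_c$ consist of the points of $[p,q]$ that agree with $a$ in coordinates $1,\dots,c-1$. Thus $X_{D+1}=\{a\}$. Suppose $a=x(i,X_{c+1})$, and let $y=x(i,X_c)$. Both $a$ and $y$ are minima of slices of $X_c$ in coordinate $c$. They are therefore comparable, by (S2) if $c<D$ and trivially if $c=D$. So $y\in[p,a]\cup[a,q]$, which forces $y=a$. The lemma follows by downward induction on $c$. ■

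## 3 Locating a Crossing

Suppose we are given $\mu$ planes, renumbered consecutively, a box $B$ of size $s$, and a real vector $w$. The planes with $x(i,B)\le w$ form a prefix, and we wish to find where it ends.

We keep an interval $J$ of undecided planes. To *probe* a plane $h\in J$, we compute $x(h,B)$ with $O(s+1)$ work and compare it with $w$. This removes $h$ from $J$, together with all the planes on one side of $h$. Every procedure in this section stops as soon as $J$ is empty. We will use $O(\lg L)$ probes to discard so many indices that binary search becomes cheap.

### 3.1 Discarding Slabs

The first lemma is essentially Lemma 3.1 of Ding [Di26]. We include a short proof based on the same tree walk.

**Lemma 7** *Let $\theta_1,\dots,\theta_M$, with $M\ge2L$, be unknown members of a known interval of at most $2^L$ integers. With three queries of the form "$\theta_j\le h$?" for each $j$, and $O(M)$ further time, we can find an integer $h$, at least $M/8$ indices with $\theta_j\le h$, and at least $M/8$ indices with $\theta_j\ge h$.*

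**Proof** We keep a path down from the root of the binary search tree on the interval. Each edge of the path is labeled with an index whose value lies in the edge's lower node. Process the indices $j$ in turn, and let $[p,q]$ be the current node. Two queries tell us whether $\theta_j$ is below, in, or above $[p,q]$.

- If $\theta_j\in[p,q]$ and $p<q$, use a third query to descend to the child containing $\theta_j$. Label the new edge $j$.
- If $\theta_j=p=q$, record $(j,j,p)$.
- Otherwise, remove the last edge of the path, and let $j'$ be its label. Record $(j,j',p)$ if $\theta_j<p$, and $(j',j,q)$ if $\theta_j>q$.

Every record $(j,j',h')$ satisfies $\theta_j\le h'\le\theta_{j'}$. Different records use different indices, and at most $L$ indices remain on the path. Hence there are at least $(M-L)/2\ge M/4$ records. Take $h$ to be the median of their last components, found by linear-time selection. ■

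Now fix a coordinate $c$, in which $B$ has the range $[p_c,q_c]$. For an integer $N$, put $\beta_k=p_c+\lfloor k(q_c-p_c)/N\rfloor$. If $X\subseteq B$ is a product set with this full range in coordinate $c$, its *slabs* are
$$X_k=\{y\in X:\beta_{k-1}\le y_c\le\beta_k\},\qquad 1\le k\le N.$$

**Lemma 8** *Suppose that, for every $i\in J$, the set $X$ contains $x(i,B)$ and we can compute $x(i,X_k)$ with $O(s_k)$ work. With $O((s+N+\sum_ks_k)\lg N)$ work, we can shrink $J$ and choose at most $4L$ slabs whose union contains $x(i,B)$ for every remaining $i\in J$.*

**Proof** While more than $4L$ slabs remain, group them into $M\ge2L$ disjoint pairs, leaving at most one unpaired. For a pair $k<k'$, say that $k'$ *wins* in plane $i$ if the minimum over $X_{k'}$ is strictly smaller than the minimum over $X_k$. Equivalently, $x(i,X_k\cup X_{k'})_c>\beta_k$. Since this union is a product set, $k'$ wins on a suffix of $J$. Let the pair's threshold be the first plane of this suffix, or $1+\max J$ if the suffix is empty.

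Apply Lemma 7 to these thresholds, and probe the resulting $h$ if it lies in $J$. Afterwards $J$ lies entirely on one side of $h$. For at least $M/8$ pairs, we then know that the outcome is the same throughout $J$, and we discard the losing slab. Each repetition takes $O(s+N+\sum_ks_k)$ work and discards a constant fraction of the slabs. ■

### 3.2 Making Slabs Cheap

A slab is thin in only one coordinate. To search it quickly, we confine its minima to a small box.

**Lemma 9** *Let $c<D$, let $N\ge2$ be a power of two, and let $B_1,\dots,B_N$ be the slabs of $B$. With $O(s\lg N+\mu N)$ work, we can shrink $J$ and find boxes $H_k\subseteq B_k$, of total size at most $2s$, such that $x(i,B_k)\in H_k$ for every remaining $i\in J$.*

**Proof** Let $r_k(i)$ be the minimum of plane $i$ in the slice $y_c=\beta_k$ of $B$. It is nondecreasing in $i$ by (S1) and in $k$ by (S2). We first compute $r_0$ and $r_N$ on $J$. In each of $\lg N$ stages, we then compute the $r_k$ halfway between those already known.

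Let $\sigma(i)$ be the sum of all coordinates of all the known $r_k(i)$, and let $W=\sigma(\max J)-\sigma(\min J)$. Probing the first plane with $\sigma(i)\ge\sigma(\min J)+W/2$ reduces $W$ by at least half. Initially $W\le2s$, so one probe gives $W\le s$.

For consecutive known indices $k<k'$, consider the box $[r_k(\min J),r_{k'}(\max J)]$. For every plane in $J$, it contains the minimum of every slice between $\beta_k$ and $\beta_{k'}$. Its size is
$$\|r_{k'}(\max J)-r_{k'}(\min J)\|_1+\|r_{k'}(\min J)-r_k(\min J)\|_1 .$$
The first terms sum to at most $W$, and the second terms telescope to at most $s$. So these boxes have total size at most $2s$.

We compute each new slice inside its box, using Observation 4(d). A stage takes $O(s)$ work plus $O(\mu)$ per known slice. It raises $W$ to at most $3s$, and two probes restore $W\le s$. The boxes between consecutive slices after the last stage are the $H_k$. ■

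**Proposition 10** *Given $\mu\ge1$ planes, a box $B$, and a vector $w$, we can find the last of these planes with $x(i,B)\le w$, or report that there is none, with $O(|B|\lg L+\mu L^4)$ work.*

**Proof** For each $c<D$, apply Lemma 9 with a power of two $N=\Theta(L^3)$. Then apply Lemma 8 with $X=B$ and $s_k=|H_k|+1$. The surviving slabs give a set $S_c$ of $O(s/L^2+L)$ indices that contains $x(i,B)_c$ for all $i\in J$.

For the last coordinate, take $X=S_1\times\cdots\times S_{D-1}\times[p_D,q_D]$ and $N=L^2$. Each slab has total side length $O(s/L^2+L)$, so Lemma 8 applies with $\sum_ks_k=O(s+L^3)$. It yields a set $S_D$ of $O(s/L+L)$ indices.

Finish by binary search on $J$, searching each plane only within $S_1\times\cdots\times S_D$. This takes $O(s+L^2)$ work. ■

## 4 Splitting a Subproblem

Consider a subproblem with $m$ planes and a box of size $s\ge1$. Translate the box so that it is $[0,e]$. Add a dummy plane before the others, with minimum $0$, and a dummy plane after them, with minimum $e$.

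To *split* the subproblem, we mark both dummy planes and some real ones, and compute the minima of the marked planes. Any two consecutive marked planes $i<i'$ then bound a *piece*. This is the subproblem whose planes lie strictly between them and whose box is $[x(i),x(i')]$. The sides of the pieces sum to $e$.

Fix the constants
$$\delta=1/4200,\qquad\varepsilon=\delta/(8D).$$
A coordinate $c$ is *heavy* if $e_c\ge\varepsilon s/L$, and *light* otherwise. At least one coordinate is heavy. We *scale* each heavy coordinate by dividing it by $e_c$, and each light coordinate by dividing it by $s/L$. The top corner then has heavy coordinates equal to 1 and light coordinates less than $\varepsilon$. In this section all coordinates are scaled, but box sizes are not. Adding a number to a point means adding it to every coordinate.

Call a piece *short* if it has at most $m^{3/4}$ planes. If its scaled sides are $p_1,\dots,p_D$, its *gain* is
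$$\max_cp_c\ \text{ if it is short},\qquad\max_cp_c-\min_{c\text{ heavy}}p_c\ \text{ otherwise}.$$
Thus a piece gains by having few planes or by having a different shape from the original box. For a run of consecutive pieces leading from $y$ to $y'$, we have:

- **(G1)** their total gain is at least $\max_c(y'-y)_c-\min_{c\text{ heavy}}(y'-y)_c$;
- **(G2)** if they are all short, their total gain is at least $\max_c(y'-y)_c$.

The rest of this section proves the following.

**Proposition 11** *A subproblem with $m\ge40^4$ planes and a box of size $s\ge1$ can be split into pieces of total gain at least $\delta$, with $O(s\lg L+mL^4)$ work.*

### 4.1 The Sweep

We look only at every $\lceil\sqrt m\,\rceil$-th plane. Number these sample planes $1,\dots,\mu$, where $\mu\le\sqrt m$, and number the dummy planes $0$ and $\mu+1$. A piece bounded by two consecutively numbered planes has at most $\sqrt m$ planes, and so is short.

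Boxes with real corners are understood to be intersected with $[0,e]$. We write $x_z(i)$ for $x(i,[0,z])$ and put $x_z(0)=0$. Powers of two may have negative exponents. Let $\eta$ be the largest power of two not exceeding $m^{-1/2}$, and let $\mathrm{up}(r)$ be the least power of two that is at least $\max\{r,\eta\}$.

The sweep maintains a stack of *anchors* $(i,a)$, in which $a$ is a tentative minimum for plane $i$. Initially the stack holds only $(0,0)$. Step $u$ has a *length* $g_u$, with $g_1=\eta$. Put $\tau_0=0$ and $\tau_u=g_1+\cdots+g_u$. The last step is the first step $U$ with $\tau_U\ge1$.

Let $(i,a)$ be the top anchor when step $u$ begins. The *target* of the step is $w_u=a+g_u$. For $u<U$, let $\ell_u$ be the largest power of two that has a multiple in $(\tau_{u-1},\tau_u]$, and define the *horizon* $z_u$ by
$$(z_u)_c=\begin{cases}(w_u)_c+g_u/4&\text{if $c$ is heavy,}\\ (w_u)_c+\ell_u&\text{if $c$ is light.}\end{cases}$$
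We put $z_0=0$ and $z_U=e$. As we will see, the horizon advances steadily in the heavy coordinates. In the light coordinates, we can instead afford to look ahead periodically at every scale.

An anchor $(i',a')$ is *valid* in step $u$ if $a'=x_{z_u}(i')$. If all anchors are valid and $u=U$, the step does nothing. Otherwise it is of one of three kinds.

- **Pop.** Some anchor is invalid. Remove all invalid anchors. If the lowest of them was pushed in step $t$, set $g_{u+1}=\mathrm{up}(\frac54(\tau_u-\tau_{t-1}))$.
- **Stall.** All anchors are valid, and the last plane $i'\le\mu$ with $x_{z_u}(i')\le w_u$ is $i$ itself. Set $g_{u+1}=2g_u$.
- **Push.** All anchors are valid, and this last plane is some $i'>i$. Push $(i',a')$, where $a'=x_{z_u}(i')$. Set $g_{u+1}=\mathrm{up}(\max_{c\text{ heavy}}(z_u-a')_c)$.

Note that a push ending close to its target reduces the length, unless the length is already $\eta$.

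**Observation 12**

*(a) Going up the stack, the planes increase and the points do not decrease. An anchor $(i',a')$ is valid in step $u$ exactly when $x_{z_u}(i')\le a$, where $a$ is the top anchor's point. So the valid anchors form a bottom segment of the stack.*

*(b) An anchor pushed in step $t$ exceeds the anchor beneath it by at most $g_t$ in each coordinate. Hence every coordinate of $w_u$ is at most $\tau_u$.*

*(c) In the heavy coordinates, $z_{u-1}\le w_u$ for $u\le U$. Hence $z_u\ge z_{u-1}+g_u/4$ in these coordinates for $u<U$.*

*(d) If an anchor pushed in step $t$ is on the stack when step $u$ begins, then $g_u\le\frac52(\tau_{u-1}-\tau_{t-1})$. Also, $\tau_U\le7/2$.*

**Proof** We use induction on $u$. Every anchor present when step $u$ begins was valid in step $u-1$, apart from the trivial initial case. So $a'=x(i',[0,a])$ for each anchor $(i',a')$. Since $a\le z_u$, Observation 4 gives (a). Part (b) holds because a pushed point lies below its target.

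For (c), we need the new top anchor plus $g_{u+1}$ to be at least $z_u$ in the heavy coordinates. This is immediate after a push or a stall. After a pop, let $b$ be the new top point. By (b), the old top point is at most $b+(\tau_{u-1}-\tau_{t-1})$. So $z_u\le b+\frac54(\tau_u-\tau_{t-1})$ in the heavy coordinates.

For (d), a push or stall at most doubles the length. A pop that spares the given anchor removes only anchors pushed after step $t$, and rounding costs at most a factor of two. The same reasoning gives $g_U\le\frac52\tau_{U-1}<\frac52$. ■

**Lemma 13** *The sweep takes $O(s\lg L+mL^4)$ work.*

**Proof** By Lemma 6, an anchor $(i',a')$ is valid exactly when $a'=x(i',[a',z_u])$. For a valid anchor, the minima of later planes over $[0,z_u]$ also lie in $[a',z_u]$. If the top anchor passes this test, Proposition 10 on $[a,z_u]$ and one further plane search complete the step.

Otherwise, start with $\lambda=|[a,z_u]|+1$. Repeatedly double $\lambda$ and test the lowest anchor $(i',a')$ with $|[a',z_u]|\le\lambda$, until a valid one is found. If $b$ is the point of the highest valid anchor, this stops with $\lambda=O(|[b,z_u]|+1)$. Now apply Proposition 10 to $[a',z_u]$ with $w=a$. By Observation 12(a), the answer identifies the valid anchors.

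For $u<U$, the box $[a,z_u]$, or $[b,z_u]$ in a pop, has size $O((g_u+g_{u+1}+\ell_u/L)s)$. So step $u$ takes
$$O\big((g_u+g_{u+1}+\ell_u/L)\,s\lg L+\mu L^4\big)$$
work, and step $U$ takes $O(s\lg L+\mu L^4)$ work. There are $O(\sqrt m)$ steps, and their lengths sum to at most $7/2$. Each $\ell_u$ is one of the $O(L)$ powers of two in $[\eta,1)$, and a given power $\ell$ occurs at most $1/\ell$ times. Hence $\sum_u\ell_u=O(L)$, and the bound follows. ■

### 4.2 Choosing the Pieces

Let the final stack be $(i_0,b_0),\dots,(i_K,b_K)$, and put $(i_{K+1},b_{K+1})=(\mu+1,e)$. Since $z_U=e$, we have $b_k=x(i_k)$ for every $k$.

For $k<K$, let $\gamma_k$ be the length of the step that pushed $(i_{k+1},b_{k+1})$. Let $\gamma_K$ be $g_{U+1}$ if step $U$ was a pop, and $g_U$ otherwise. Each $\gamma_k$ is either the initial length $\eta$ or was set by a step that ended with $(i_k,b_k)$ on top.

Suppose $\gamma_k$ was set by a pop, and let $q_k$ be the point of the lowest anchor it removed. Define $j_k$ to be the last plane among $0,\dots,\mu$ with $x(j_k)\le q_k$. We claim that
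$$i_k\le j_k\le i_{k+1}.$$
The first inequality holds because $b_k\le q_k$. The second is trivial for $k=K$. For $k<K$, Observation 12(b) and the pop rule give $q_k\le b_k+\gamma_k$, which is the target of the step that pushed $b_{k+1}$. The minimum of plane $j_k$ lay below that target, so the step pushed a plane no earlier than $j_k$.

We can therefore find $j_k$ and $x(j_k)$ by applying Proposition 10 to the box $[b_k,b_{k+1}]$ and the sample planes in $(i_k,i_{k+1}]$.

Mark all the planes $i_k$ and $j_k$. Then mark $i+1$ for each plane $i\le\mu$ just marked, searching it between the minima of the neighboring marked planes. All of this takes $O(s\lg L+mL^4)$ work, and it defines our split.

The next lemma shows that the progress lost in a pop is matched by a jump in the true minima.

**Lemma 14** *If $\gamma_k$ was set by a pop, then some coordinate of $x(j_k+1)-x(j_k)$ exceeds $\gamma_k/70$.*

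**Proof** Let $(i,q)$, with $q=q_k$, be the lowest anchor removed. Say it was pushed in step $t$ and popped in step $u$, and put $T=\tau_{u-1}-\tau_{t-1}$. By Observation 12(d),
$$\gamma_k\le\tfrac52(T+g_u)\le\tfrac{35}4T.$$

The interval $(\tau_{t-1}+T/2,\ \tau_{u-1}]$ contains a multiple of some power of two larger than $T/4$. Let $v$ be the step for which this multiple lies in $(\tau_{v-1},\tau_v]$. Then $t\le v<u$, $\ell_v>T/4$, and $\tau_v-\tau_{t-1}>T/2$.

In the light coordinates, $z_v=w_v+\ell_v\ge q+T/4$. In the heavy coordinates, Observation 12(c) gives $z_v\ge w_t+(\tau_v-\tau_{t-1})/4\ge q+T/8$. So $z_v\ge q+T/8$ in every coordinate.

The anchor was valid in step $v$, so $x_{z_v}(i)=q$. If $x(i)\le q$, then $x(i)=q$ and the anchor would never have become invalid. Thus $j_k+1\le i$. If we had $x(j_k+1)\le z_v$, then
$$x(j_k+1)=x_{z_v}(j_k+1)\le x_{z_v}(i)=q,$$
contrary to the choice of $j_k$. So $x(j_k+1)$ exceeds $z_v$ in some coordinate, while $x(j_k)\le q$. The difference in that coordinate exceeds $T/8\ge\gamma_k/70$. ■

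### 4.3 Bounding the Gain

**Proof of Proposition 11** The work has already been bounded. Let $G_k$ be the total gain of the pieces between $i_k$ and $i_{k+1}$. Put $G_{-1}=G_{K+1}=\gamma_{-1}=0$, and let $\Gamma=\gamma_0+\cdots+\gamma_K$.

We first show that $\Gamma\ge1/5$. Whether or not step $U$ was a pop, we have $g_U\le\gamma_K$ and $w_U\le b_K+\gamma_K$. By Observation 12(b), every coordinate of $w_U$ is then at most $\Gamma$. By Observation 12(c), its heavy coordinates are at least $\tau_{U-1}/4$. Hence $1\le\tau_{U-1}+g_U\le5\Gamma$.

Next, suppose that step $u$ is a push or a stall, and let $i'$ be the last plane that it finds below its target. Then
$$x(i'+1)\not\le w_u.\tag{1}$$
For $i'<\mu$, this holds because $x(i'+1)\le w_u$ would imply $x_{z_u}(i'+1)\le w_u$. For $i'=\mu$, it holds because the heavy coordinates of $e$ are $1>\tau_u$.

Call $k$ *exceptional* if $\gamma_k=\eta$ and either $k=K$ or more than $m^{3/4}$ planes of the subproblem lie between $i_k$ and $i_{k+1}$. There are at most $m^{1/4}+1$ exceptional indices, and their lengths $\gamma_k$ sum to at most $2m^{-1/4}\le1/20$. We claim that every other $k$ satisfies
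$$\gamma_k\le\gamma_{k-1}/2+70\,(G_{k-1}+G_k+G_{k+1}).\tag{2}$$

*Case 1: $\gamma_k=\eta$.* Apply (1) to the step that pushed $b_{k+1}$. Some coordinate of $x(i_{k+1}+1)-b_k$ exceeds $\gamma_k$. All pieces between $i_k$ and $i_{k+1}+1$ are short, so (G2) gives $\gamma_k\le G_k+G_{k+1}$.

In the remaining cases, $\gamma_k>\eta$.

*Case 2: $\gamma_k$ was set by a pop.* The planes $j_k$ and $j_k+1$ bound a short piece, whose gain is counted in $G_k$ or $G_{k+1}$. Lemma 14 gives $\gamma_k\le70(G_k+G_{k+1})$.

*Case 3: $\gamma_k$ was set by a stall.* By (1), some coordinate of $x(i_k+1)-b_k$ exceeds $\gamma_k/2$. The planes $i_k$ and $i_k+1$ bound a short piece, so $\gamma_k\le2G_k$.

*Case 4: $\gamma_k$ was set by a push.* This is the push of $b_k$, and its length is $\gamma_{k-1}$. Let $f=\min_{c\text{ heavy}}(b_k-b_{k-1})_c$. The push rule gives
$$\gamma_k\le2\left(\tfrac54\gamma_{k-1}-f\right)=\gamma_{k-1}/2+2(\gamma_{k-1}-f).$$
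By (1), some coordinate $c$ has $(x(i_k+1)-b_{k-1})_c>\gamma_{k-1}$. Therefore
$$\gamma_{k-1}-f\le(x(i_k+1)-b_k)_c+\big[(b_k-b_{k-1})_c-f\big]\le G_k+G_{k-1},$$
by (G2) and (G1).

This proves (2). Summing over all $k$ gives $\Gamma\le\Gamma/2+210\sum_kG_k+1/20$. Since $\Gamma\ge1/5$, we conclude that $\sum_kG_k\ge1/4200=\delta$. ■

## 5 The Complete Algorithm

We return to unscaled coordinates. Put $\rho=\varepsilon^2/L$. A subproblem with $m\ge1$ planes, sides $e_1,\dots,e_D$, and size $s$ has *potential*
$$\Psi=\lg m\cdot\prod_{c=1}^D(e_c+\rho s)^{1/D}.$$
A subproblem with no planes has potential 0. The term $\rho s$ keeps a single small side from making the potential vanish. Indeed, for $m\ge1$,
$$\rho\,s\lg m\le\Psi\le2sL.\tag{3}$$

**Lemma 15** *The pieces produced by Proposition 11 have total potential at most $(1-\delta^2/(16D^2))\Psi$.*

**Proof** For a piece with sides $e'_c$ and size $s'$, put
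$$\pi_c=\frac{e'_c+\rho s'}{e_c+\rho s}.$$
For each $c$, these ratios sum to 1 over the pieces. Let $\pi_{\max}$ and $\pi_{\min}$ be the largest and smallest ratios of a piece. Define $\xi=\pi_{\max}$ if the piece is short, and $\xi=\pi_{\max}-\pi_{\min}$ otherwise.

We first compare $\xi$ with the gain. Let $p_c$ be the scaled sides of the piece. For heavy $c$, we have $\pi_c=(1-\alpha)p_c+\alpha s'/s$, where $\alpha=\rho s/(e_c+\rho s)\le\varepsilon$. So $|\pi_c-p_c|$ sums to at most $2\varepsilon$ over the pieces. For light $c$, the $p_c$ sum to less than $\varepsilon$. The gain of a piece is at most
$$\xi+\sum_{c\text{ light}}p_c+2\sum_{c\text{ heavy}}|\pi_c-p_c|.$$
Summing over the pieces gives $\sum\xi\ge\delta-4D\varepsilon=\delta/2$.

Now let $\mathrm{AM}$ and $\mathrm{GM}$ be the arithmetic and geometric means of a piece's ratios, and let $\Psi'$ be its potential. We may ignore pieces with $\pi_{\max}=0$. We claim that
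$$\mathrm{AM}-\Psi'/\Psi\ge\frac{\xi^2}{4D\pi_{\max}}.\tag{4}$$
For a short piece, $\Psi'/\Psi\le\frac34\mathrm{GM}$. The left side is then at least $\mathrm{AM}/4\ge\pi_{\max}/(4D)$, as required.

For any other piece, $\Psi'/\Psi\le\mathrm{GM}$. Replacing both $\pi_{\max}$ and $\pi_{\min}$ by their geometric mean preserves $\mathrm{GM}$ and lowers $\mathrm{AM}$ by $(\sqrt{\pi_{\max}}-\sqrt{\pi_{\min}})^2/D$. So $\mathrm{AM}-\mathrm{GM}$ is at least this amount, which is at least $\xi^2/(4D\pi_{\max})$.

Over all pieces, $\sum\mathrm{AM}=1$ and $\sum\pi_{\max}\le D$. Summing (4) and applying the Cauchy–Schwarz inequality gives
$$1-\sum\Psi'/\Psi\ge\frac{(\sum\xi)^2}{4D^2}\ge\frac{\delta^2}{16D^2}.\qquad■$$

**Proof of Theorem 2** We first solve the subarray consisting of every $L^4$-th plane of $A$, if there is such a plane. It forms one subproblem with at most $n_1/L^4$ planes and size at most $n$.

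We proceed in rounds. In each round, every subproblem with size 0 or with fewer than $40^4$ planes is solved directly, with work linear in its size and number of planes. Every other subproblem is split by Proposition 11. The current subproblems always have disjoint sets of planes and total size at most $n$. So a round takes $O(n\lg L)$ work.

By (3), the total potential starts at no more than $2nL$. By Lemma 15, it is at most $\rho n$ after $O(\lg L)$ rounds. At that point, (3) shows that the remaining subproblems satisfy $\sum s\lg m\le n$. Proposition 5 solves them all with $O(n)$ work.

The minima found so far divide the other planes of $A$ into subproblems with fewer than $L^4$ planes each and total size at most $n$. Proposition 5 solves these with $O(n\lg L)$ work.

The total is $O(n\lg^2L)$ work. Since $n_1\le\nu$, this is $O(n(\lg\lg\nu)^{2(d-2)})$ time. ■

**Proof of Corollary 3** For $d=3$, combine Theorem 2 with Observation 1(a). For $d\ge4$, use the recursion of Proposition 5, which needs only (S1), and search each plane by induction on $d$. This contributes the factor $\lg n_1$. ■

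It remains open whether a deterministic algorithm can achieve linear time, even for $d=3$. It also remains open whether Theorem 2 holds for all totally monotone arrays when $d\ge4$. The only step of our proof that needs more than total monotonicity is the use of (S2) in Lemma 9 and of the slices it creates.

## 6 Inscribed Polygons

We now return to the example of Subsection 1.1. In this section we use a real RAM on which Euclidean distances can be computed, added, and compared in constant time.

**Theorem 16** *Fix $d\ge3$, and let the $n\ge d$ vertices of a convex polygon be given in cyclic order. In $O(n(\lg\lg n)^{2(d-2)})$ time, we can deterministically choose $d$ vertices that span the largest perimeter. The same bound holds for choosing $d$ vertices with the largest sum of pairwise distances.*

**Proof** Let the vertices be $P_1,\dots,P_n$, and let $\Lambda$ be $d^2$ times the polygon's perimeter. Define
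$$\omega(i,j)=\begin{cases}-\mathrm{dist}(P_i,P_j)&\text{if }i<j,\\ \Lambda(i-j+1)^2&\text{if }i\ge j.\end{cases}$$
To see that $\omega$ is Monge, it suffices to check that
$$\omega(i,j)+\omega(i+1,j+1)\le\omega(i,j+1)+\omega(i+1,j).$$
For $j\ge i+2$, this is the quadrangle inequality. For $j=i+1$ and $j=i$, it holds because $\Lambda$ exceeds every distance. For $j<i$, it is the convexity of the square.

Hence the two $d$-dimensional arrays with entries
$$\omega(i_1,i_d)+\sum_{k<d}\omega(i_k,i_{k+1})\qquad\text{and}\qquad\sum_{k<l}\omega(i_k,i_l)$$
are Monge. If $i_1<\cdots<i_d$, these entries are the negated perimeter and the negated sum of distances. Every other entry is positive, since it has a term of at least $\Lambda$. Apply Theorem 2 and take the smallest plane minimum. ■

For $d=3$, Theorem 16 gives $O(n(\lg\lg n)^2)$ time, which answers the question of [AP88] mentioned in Subsection 1.2. When $d$ grows with $n$, our bound does not apply, and that of [CL26] does.
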